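# Elementary Proofs for Maximum Likelihood Estimation of Band-limited Probability Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given of the two results on which the band-limited maximum likelihood (BLML) density estimator of Agarwal, Chen and Sarma rests: its closed form and its consistency. The closed form is verified by one application of the inequality of arithmetic and geometric means, with no calculus of variations and no Lagrange multipliers. Consistency follows from averaging the likelihood inequality over one angle and applying the strong law of large numbers to finitely many sets. The convergence is almost sure, holds in every dimension, and needs no positivity or tail condition. Finally, two examples show that the original results require the *square root* of the density to be band-limited, and a corrected statement is proved for all band-limited densities on the line.

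**Keywords:** density estimation | maximum likelihood | band-limited functions | consistency

**Abbreviations:** AM–GM, inequality of arithmetic and geometric means; BL, band-limited; ML, maximum likelihood; MISE, mean integrated squared error; pdf, probability density function; SI, Supporting Information

## Significance Statement

The BLML estimator maximizes an unpenalized likelihood over an infinite-dimensional family of smooth pdfs. That family is not convex, and the original consistency argument passes through a long analysis of an approximate solution of the likelihood equations. Here the exact maximizer is treated directly, and its formula and convergence are proved in under two pages.

---

Over the set of all pdfs, the likelihood of a finite sample is unbounded. One classical remedy is to write the pdf as a square and penalize the roughness of the root [4, 5]. Agarwal, Chen and Sarma [1, 2] instead limit the frequency band of the root. They obtain the maximizer from a variational problem in the Fourier domain, and they argue consistency by constructing an asymptotic solution of the resulting equations.

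The same equations occur in plank and polarization problems, where their solutions are called inverse eigenvectors of a Gram matrix [6, 7, 8]. It is known there that a positive definite matrix has exactly one inverse eigenvector in each orthant. Existence is usually derived from compactness and Lagrange multipliers [9]. Agarwal and Agarwal [3] recently observed that, in the positive orthant, the BLML equations are the stationarity condition of a convex function. That function is used below.

Consistency of ML estimators is commonly proved in one of two ways. Wald's method [10] assumes integrability of a log-likelihood, which is not among the hypotheses here. The method of Pfanzagl [11] and van de Geer [12] avoids this assumption by comparing the estimator with a mixture of itself and the true pdf. However, the mixture must belong to the model, and mixtures can leave the BLML model.

This paper replaces the variational calculation by a direct inequality, and the mixture by an average over an angle. No lemma of [1] is used.

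## The BLML Estimator

Fix a cut-off frequency $f_c>0$. Let $\mathbb H$ be the space of real, continuous, square-integrable functions whose Fourier transforms vanish outside $[-\pi f_c,\pi f_c]$, with the $L^2$ inner product. The model, the likelihood and the kernel are

$$
\mathbb M=\{h^2:\ h\in\mathbb H,\ \|h\|=1\},\qquad L(p)=\prod_{i=1}^n p(x_i),\qquad s(x)=\frac{\sin(\pi f_cx)}{\pi x}.
$$

A *BLML estimator* is a maximizer of $L$ over $\mathbb M$.

This is the model over which the proof in [1] optimizes, and it is the stated model in later work [3, Section 3]. In [1] it is identified with the set $\mathbb U$ of all pdfs whose Fourier transforms vanish outside $[-2\pi f_c,2\pi f_c]$. In fact $\mathbb M\subsetneq\mathbb U$, and both theorems below are false with $\mathbb U$ in place of $\mathbb M$ (see Results). The correct statement for $\mathbb U$ is Theorem 3.

For $\mathbf c\in\mathbb R^n$ with nonzero entries, put $s_{ij}=s(x_i-x_j)$, $\mathbf S=(s_{ij})$, and

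$$
g_{\mathbf c}(x)=\frac1n\sum_{j=1}^n c_j\,s(x-x_j),\qquad \rho_{ni}(\mathbf c)=\frac1n\sum_{j=1}^n s_{ij}c_j-\frac1{c_i}. \tag{1}
$$

**Theorem 1** (Theorem 1 of [1]). *Let $x_1,\dots,x_n$ be distinct, as independent samples from a pdf almost surely are. The system $\boldsymbol\rho_n(\mathbf c)=\mathbf 0$ has exactly one solution in each of the $2^n$ open orthants. A BLML estimator exists, and the BLML estimators are exactly the functions*

$$
\hat f(x)=\left(\frac1n\sum_{i=1}^n\hat c_i\,\frac{\sin(\pi f_c(x-x_i))}{\pi(x-x_i)}\right)^2,\qquad
\hat{\mathbf c}\in\operatorname*{arg\,max}_{\boldsymbol\rho_n(\mathbf c)=\mathbf 0}\ \prod_{i=1}^n\frac1{c_i^2}. \tag{2}
$$

The proofs of all three theorems are given in the SI.

### Consistency of the BLML Estimator

Following [1], the pdf $g_{\mathbf c}^2$ built from the solution in the positive orthant is called the `BLMLTrivial` estimator.

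**Theorem 2.** *Let $x_1,x_2,\dots$ be independent samples from $f=g^2$, where $g\in\mathbb H$ and $\|g\|=1$. Let $f_n$, computed from the first $n$ samples, be either*

*(a) a BLML estimator, chosen measurably if there are several, or*

*(b) the `BLMLTrivial` estimator, provided that $g\ge0$.*

*Then, almost surely,*

$$
\int\big(\sqrt{f_n}-\sqrt f\big)^2\to0,\qquad \int(f_n-f)^2\to0,\qquad \sup_x|f_n(x)-f(x)|\to0, \tag{3}
$$

*and the MISE tends to $0$.*

*Suppose also that $f>0$ everywhere, and fix the overall sign of the coefficient vector $\mathbf c^{(n)}$ of $f_n$ by $c^{(n)}_1>0$. Then, almost surely, $c^{(n)}_i\to1/\sqrt{f(x_i)}$ for every $i$, and the coefficients of all samples in any given bounded interval are positive for large $n$.*

If $f>0$, then $g$ has no zeros and may be taken positive, so both (a) and (b) apply. This is the case treated in [1]. The "asymptotic solution" $\bar{\mathbf c}_\infty$ of [1] is defined by coordinatewise limits, and its $i$th coordinate equals $1/g(x_i)$. Theorem 2 therefore contains the conclusions of Theorems 5 and 6 of [1]: the estimator converges to $f$, and its coefficients converge to $\bar{\mathbf c}_\infty$, which lies in the positive orthant. The intermediate Theorems 3 and 4 of [1] are not needed.

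### Generalization to Joint Pdfs

On $\mathbb R^m$, take the band $\prod_k[-\pi f_{ck},\pi f_{ck}]$ and let $s$ be the product of the one-dimensional kernels. Theorems 1 and 2 and their proofs hold as written, with boxes in place of intervals and $s(0)=\prod_kf_{ck}$ in place of $f_c$.

### Generalization to All Band-limited Pdfs

On the line, the larger class $\mathbb U$ is covered by allowing complex coefficients in $g_{\mathbf c}$.

**Theorem 3.** *For distinct samples, $L$ attains its maximum on $\mathbb U$. The maximizers are exactly the functions $|g_{\mathbf c}|^2$, where $\mathbf c\in\mathbb C^n$ maximizes $\prod_i|c_i|^{-2}$ among the solutions of*

$$
\frac1n\sum_{j=1}^n s_{ij}c_j=\frac1{\overline{c_i}},\qquad i=1,\dots,n. \tag{4}
$$

*For independent samples from any $f\in\mathbb U$, these maximizers satisfy (3) almost surely.*

## Results

Two examples show that $\mathbb M$ cannot be replaced by $\mathbb U$ in Theorems 1 and 2. In both, $f_c=1$.

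### A Band-limited Pdf with Higher Likelihood than (2)

Take the samples $-\tfrac34,0,\tfrac34$ and put $b=2/(3\pi)$, so that $s_{12}=s_{23}=\sqrt2\,b$ and $s_{13}=-b$. Let $h\in\mathbb H$ be a unit vector, and choose signs $\sigma_i=\pm1$ with $\sigma_ih(x_i)\ge0$. By AM–GM and identity (SI2),

$$
L(h^2)^{1/6}\le\langle g_{\boldsymbol\sigma},h\rangle\le\|g_{\boldsymbol\sigma}\|=\tfrac13\sqrt{\boldsymbol\sigma^T\mathbf S\boldsymbol\sigma}.
$$

The right side is largest when all signs agree. Hence

$$
\max_{\mathbb M}L\le\left(\frac{3+(4\sqrt2-2)b}{9}\right)^3<0.074 .
$$

Now let $\mathbf z=(e^{-\mathrm i\pi/4},1,e^{\mathrm i\pi/4})$ and $w(x)=\sum_jz_js(x-x_j)$. The values of $w$ at the samples are $(1+b)z_1$, $1+2b$ and $(1+b)z_3$, and $\|w\|^2=3+4b$. The pdf $p=|w|^2/\|w\|^2$ is a sum of two squares of functions in $\mathbb H$, so it lies in $\mathbb U$. Its likelihood is

$$
L(p)=\frac{(1+b)^4(1+2b)^2}{(3+4b)^3}>0.076 .
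$$

By continuity, the gap persists for all nearby samples.

### A Positive Band-limited Pdf That (2) Cannot Approach

Let $q(x)=s(x/2)^2+s((x-1)/2)^2$. This function is strictly positive and is $O(x^{-2})$, and both $q$ and $xq$ lie in $\mathbb H$. After normalization, $f=C(1+x^2)q^2$ is thus a strictly positive member of $\mathbb U$. Its entire extension has a zero of odd order at $\mathrm i$. Members of $\mathbb H$ extend to entire functions, so $f$ is not the square of one.

Suppose that $h_n^2\to f$ in $L^2$ for unit vectors $h_n\in\mathbb H$. A subsequence converges weakly to some $h\in\mathbb H$, and hence pointwise by the reproducing formula in the SI. Then $f=h^2$, a contradiction.

## Discussion

### Comparison with Earlier Proofs

For Theorem 1, the argument in [1] differentiates a constrained product functional on a function space and then eliminates two unknown constants. This gives a necessary condition, so a complete proof along those lines also needs the existence of a maximizer and a count of the solutions. The present proof starts from a solution and checks it against all competitors with the same signs. A single inequality, (SI3), then gives optimality, attainment of the maximum, and uniqueness in each orthant.

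The larger saving is in Theorem 2. The argument in [1] uses an auxiliary sequence with eight properties, variance bounds for double sums, the Borel–Cantelli lemma along a subsequence, and a Kullback–Leibler step to return to the actual maximizer. All of these are replaced by the two displays (SI5) and (SI6).

That argument also uses $\int g<\infty$, which does not follow from its hypotheses. For instance, the convolution of $q$ above with $(1+|x|)^{-1}$ is positive and lies in $\mathbb H$, but is not integrable. No such condition is needed here.

### Sources of the Ideas

The estimator and its consistency statement are due to [1]. The comparison above is with that text; the journal version [2] is cited through the account in [3]. The function $\Phi$ in the proof of Theorem 1 appears, for the positive orthant, in [3, Proposition 1]. The count of one solution per orthant is known [7, 8], and (SI3) is an analytic form of the picture of inverse eigenvectors as points of tangency [8, 9].

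Passing to a bounded likelihood ratio follows [11, 12], and the partition argument is the standard one for equicontinuous families [13]. Averaging the logarithm of a linear form by rotational symmetry is familiar from Jensen's formula and from randomized rounding [14]. I know of no earlier use of this averaging as a substitute for convexity in a consistency proof.

### Rate of Convergence

No rate is proved here. The $O(1/n)$ rate for the MISE is supported by simulations in [1] and is stated as a conjecture in [3].

---

## Supporting Information

### Preliminaries

The Fourier transform of $s$ is the indicator function of the band. Parseval's identity therefore gives the reproducing formula $h(x)=\langle h,s(\cdot-x)\rangle$ for $h\in\mathbb H$. By Cauchy–Schwarz, every unit vector $h\in\mathbb H$ satisfies

$$
|h(x)|^2\le f_c,\qquad |h(x)-h(y)|^2\le2\big(s(0)-s(x-y)\big). \tag{SI1}
$$

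By linearity, for every $h\in\mathbb H$,

$$
\langle g_{\mathbf c},h\rangle=\frac1n\sum_{i=1}^nc_i\,h(x_i). \tag{SI2}
$$

For distinct samples the functions $s(\cdot-x_i)$ are linearly independent, since their Fourier transforms are distinct exponentials on the band. Their Gram matrix $\mathbf S$ is thus positive definite.

### Proof of Theorem 1

The map $\boldsymbol\rho_n$ is the gradient of

$$
\Phi(\mathbf c)=\frac1{2n}\,\mathbf c^T\mathbf S\mathbf c-\sum_i\log|c_i| .
$$

On each open orthant, $\Phi$ tends to $+\infty$ at the boundary and at infinity, so it has a minimum. Hence each orthant contains a solution.

Let $\mathbf c$ be any solution. The equations say that $g_{\mathbf c}(x_i)=1/c_i$. So $L(g_{\mathbf c}^2)=\prod_ic_i^{-2}$, and $\|g_{\mathbf c}\|=1$ by (SI2). For every unit vector $h\in\mathbb H$ with $c_ih(x_i)\ge0$ for all $i$, AM–GM and (SI2) give

$$
\left(\frac{L(h^2)}{L(g_{\mathbf c}^2)}\right)^{\frac1{2n}}
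=\Big(\prod_ic_ih(x_i)\Big)^{\frac1n}
\le\frac1n\sum_ic_ih(x_i)
=\langle g_{\mathbf c},h\rangle
=1-\tfrac12\|h-g_{\mathbf c}\|^2. \tag{SI3}
$$

Thus $g_{\mathbf c}$ is the only maximizer of the likelihood among unit vectors whose sample values lie in the closed orthant of $\mathbf c$. In particular, the orthant determines $g_{\mathbf c}$, and with it $c_i=1/g_{\mathbf c}(x_i)$. The $2^n$ closed orthants cover $\mathbb R^n$, so the global maximizers are the best of these $2^n$ candidates. This is (2). ∎

### Proof of Theorem 2

Let $P$ be the distribution with pdf $f$ and $P_n$ the empirical distribution, so that $P_n\varphi=\frac1n\sum_{i\le n}\varphi(x_i)$. Write $f_n=g_n^2$ with $g_n=g_{\mathbf c^{(n)}}$. For $\varepsilon>0$ define

$$
\varphi_n=\sqrt{\frac{f_n}{f+\varepsilon^2f_n}},\qquad
\delta(\varepsilon)=\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{\varepsilon}{|\cos\theta|}\Big)\,d\theta,
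$$

with $\varphi_n=0$ where $f=0$. Then $0\le\varphi_n\le1/\varepsilon$ and $\varphi_nf\le\sqrt{f_nf}$. Almost surely $f(x_i)>0$ for all $i$, and then $\varphi_n(x_i)>0$ for $i\le n$. Since $\log|\cos\theta|$ is integrable, dominated convergence gives $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

#### Averaging over an Angle

The first step is to show that

$$
P_n\log\frac1{\varphi_n}\le\delta(\varepsilon). \tag{SI4}
$$

In case (a), comparing $f_n$ with $h^2/\|h\|^2$ gives $P_n\log|h/g_n|\le\log\|h\|$ for every nonzero $h\in\mathbb H$. Take

$$
h=g\cos\theta+\varepsilon g_n\sin\theta,\qquad\text{so that}\qquad\|h\|\le|\cos\theta|+\varepsilon .
$$

As a function of $\theta$, the ratio $h(x_i)/g_n(x_i)$ is a sinusoid with amplitude $\sqrt{f(x_i)/f_n(x_i)+\varepsilon^2}=1/\varphi_n(x_i)$ and some phase $\theta_i$. Hence, for all but finitely many $\theta\in[0,2\pi]$,

$$
P_n\log\frac1{\varphi_n}+\frac1n\sum_{i=1}^n\log|\cos(\theta-\theta_i)|\le\log\big(|\cos\theta|+\varepsilon\big). \tag{SI5}
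$$

Average over $\theta$. The mean of $\log|\cos(\theta-\theta_i)|$ equals that of $\log|\cos\theta|$, and subtracting it gives (SI4).

In case (b), the ratios $g(x_i)/g_n(x_i)=c_i^{(n)}g(x_i)$ are nonnegative, so $1/\varphi_n(x_i)\le c_i^{(n)}g(x_i)+\varepsilon$. Concavity of the logarithm and (SI2) give

$$
P_n\log\frac1{\varphi_n}\le\log\big(\langle g_n,g\rangle+\varepsilon\big)\le\log(1+\varepsilon)\le\delta(\varepsilon).
$$

#### Passing to the Limit

Choose a compact set $K\subset\{f>0\}$ whose complement $A_0$ has $P(A_0)\le\varepsilon^2$. The map $(u,v)\mapsto u/\sqrt{v^2+\varepsilon^2u^2}$ is uniformly continuous on $[0,\sqrt{f_c}]\times[\min_K\sqrt f,\sqrt{f_c}]$. By (SI1), $\varphi_n$ therefore has a modulus of continuity on $K$ that depends neither on $n$ nor on the data. So $K$ can be partitioned into fixed Borel sets $A_1,\dots,A_k$, on each of which every $\varphi_n$ varies by at most $\varepsilon$.

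Put $M_{nj}=\sup_{A_j}\varphi_n\le1/\varepsilon$ for $j=0,\dots,k$. Almost surely,

$$
\begin{aligned}
1-\delta(\varepsilon)&\le P_n\varphi_n\le\sum_{j=0}^kM_{nj}P_n(A_j)&&\text{(a)}\\
&=\sum_{j=0}^kM_{nj}P(A_j)+o(1)&&\text{(b)}\\
&\le\int\varphi_nf+2\varepsilon+o(1)\le\int\sqrt{f_nf}+2\varepsilon+o(1).&&\text{(c)}
\end{aligned}\tag{SI6}
$$

Line (a) follows from (SI4) and $\log t\le t-1$. Line (b) is the strong law of large numbers for the sets $A_0,\dots,A_k$. In line (c), the set $A_0$ contributes at most $\varepsilon$, and replacing $M_{nj}$ by $\varphi_n$ on the other sets costs at most $\varepsilon$ in total.

Since $\int(\sqrt{f_n}-\sqrt f)^2=2-2\int\sqrt{f_nf}$, it follows that

$$
\limsup_{n\to\infty}\int\big(\sqrt{f_n}-\sqrt f\big)^2\le2\delta(\varepsilon)+4\varepsilon\quad\text{almost surely}.
$$

Letting $\varepsilon\to0$ along a sequence proves the first limit in (3).

#### The Remaining Assertions

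By (SI1), the functions $\sqrt{f_n}-\sqrt f$ share a modulus of continuity on the whole line. A value of size $\eta$ thus forces size at least $\eta/2$ on an interval whose length depends only on $\eta$. Convergence to $0$ in $L^2$ therefore implies uniform convergence.

Also by (SI1), $|f_n-f|\le2\sqrt{f_c}\,|\sqrt{f_n}-\sqrt f|$. This gives the other two limits in (3) and the bound $\int(f_n-f)^2\le8f_c$. The MISE tends to $0$ by bounded convergence.

Finally, let $f>0$, and let $I$ be a compact interval containing $x_1$. By uniform convergence, $g_n$ has no zero in $I$ for large $n$. It is then positive on $I$, because $g_n(x_1)=1/c_1^{(n)}>0$. For the samples $x_i\in I$ this gives $c_i^{(n)}=1/\sqrt{f_n(x_i)}$, which is positive and, for fixed $i$, tends to $1/\sqrt{f(x_i)}$. ∎

### Proof of Theorem 3

Only this proof uses the factorization theorem of Akhiezer [15, Section 7.5]: *an entire function of exponential type at most $2\tau$ that is bounded and nonnegative on $\mathbb R$ equals $|h|^2$ on $\mathbb R$ for some entire function $h$ of exponential type at most $\tau$.* By the Paley–Wiener theorem, the entire functions of type at most $\pi f_c$ that are square-integrable on $\mathbb R$ form the space $\mathbb H_{\mathbb C}=\mathbb H+\mathrm i\mathbb H$. Every member of $\mathbb U$ is bounded and entire of type at most $2\pi f_c$, by Fourier inversion. Hence

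$$
\mathbb U=\{|h|^2:\ h\in\mathbb H_{\mathbb C},\ \|h\|=1\}.
$$

Projecting $h$ onto the complex span of the functions $s(\cdot-x_i)$ preserves its sample values and does not increase its norm. So $L$ attains its maximum on $\mathbb U$, by compactness of the unit sphere of that span. The maximum is positive by Theorem 1.

Let $|h|^2$ be a maximizer, and put $c_i=1/\overline{h(x_i)}$ and $v=g_{\mathbf c}-h$. The function

$$
t\mapsto P_n\log|h+tv|-\log\|h+tv\|
$$

of the real variable $t$ is maximal at $t=0$. Its derivative there is $\operatorname{Re}\langle v,g_{\mathbf c}-h\rangle=\|v\|^2$. Thus $h=g_{\mathbf c}$, and evaluation at the samples gives (4). Conversely, every solution of (4) has $\|g_{\mathbf c}\|=1$ and $L(|g_{\mathbf c}|^2)=\prod_i|c_i|^{-2}$. This identifies the maximizers.

For consistency, let $f_n$ be a maximizer. The class $\mathbb U$ is convex, so $f_n$ can be compared with $(f+\varepsilon^2f_n)/(1+\varepsilon^2)$, as in [11, 12]. This gives

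$$
P_n\log\frac1{\varphi_n}\le\tfrac12\log(1+\varepsilon^2)\le\delta(\varepsilon),
$$

which is (SI4). The bounds (SI1) also hold in $\mathbb H_{\mathbb C}$, so (3) follows exactly as in the proof of Theorem 2. ∎
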